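# How Far Off the Grid? Deviation Tails and the Limits of Anti-aliasing and Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** López and Yılmaz proved recovery guarantees for samples displaced from an equispaced grid by known i.i.d. deviations. We study how far such guarantees can be improved for each deviation law on the circle. All bounds hold with high probability.

For $m$ noiseless samples and the unit ball of the Wiener algebra with weight $(1+|\ell|)^r$, $r>0$, we prove a lower bound on the worst-case $L_2$ error for every law and every decoder. We match it within a factor $\sqrt{\log\log m}$ whenever the deviation, reduced modulo the grid step, has a density bounded below. The error is then $m^{-r-1/2}$ times a logarithmic factor governed by the tail of the law. This factor is always at least of order $\sqrt{\log m}$, and one-cell jitter attains that order up to the same gap. Normal deviations of fixed scale, measured in grid steps, do so too when $r\le1$. For $r>1$ their factor has exact order $(\log m)^{(2r+1)/6}$.

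For every law we also determine, up to absolute constants, the oversampling needed for stable least squares with $N$ frequencies. For fixed scale, the number of samples is of order $N(\log N)^{1/3}$ for normal deviations and $N\sqrt{\log N}$ for Laplace or exponential deviations.

## 1 Introduction

On an equispaced grid of $m$ points, frequencies that differ by a multiple of $m$ cannot be told apart. Moving the points at random removes this ambiguity, which is why jittered sampling has long been used against aliasing.

López and Yılmaz [1] made the benefit quantitative for i.i.d. deviations and signals in the Wiener algebra. They show that $O(s\log^4N)$ samples recover an $s$-sparse signal in a suitable orthonormal basis of dimension $N$. This requires a parameter $\theta$, formed from the characteristic function of the deviation, to stay below one. They also show that $O(N\log N)$ samples make least squares stable for any deviation law. They suggest regarding laws with $\theta=0$ as optimal, and they close by asking what off-the-grid samples can do for signals that are only assumed smooth.

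We address that question on weighted Wiener classes, and we find the correct oversampling rate for each law. Both answers depend on the tail of the law, which $\theta$ does not detect. The table gives the resulting orders for smoothness $r>0$. Here $X$ is the deviation in grid steps, and the normal, Laplace, exponential and Cauchy laws have fixed scale.

| Law of $X$ | Oversampling $m/N$ needed | $m^{r+1/2}\times$ optimal noiseless error |
|---|---|---|
| $X=0$ | $1$ | $\sqrt m$ |
| uniform on $[0,1]$ | $1$ | $\sqrt{\log m}$ † |
| normal | $(\log m)^{1/3}$ | $\sqrt{\log m}$ † if $r\le1$; $(\log m)^{(2r+1)/6}$ if $r>1$ |
| Laplace, exponential | $(\log m)^{1/2}$ | $\sqrt{\log m}$ † if $r\le\frac12$; $(\log m)^{(2r+1)/4}$ if $r>\frac12$ |
| Cauchy | $\log m/\log\log m$ | $(\log m/\log\log m)^{r+1/2}$ |
| uniform on $[0,m]$ | $\log m$ | $(\log m)^{r+1/2}$ |

Entries marked † are lower bounds that we match within a factor $\sqrt{\log\log m}$. All other entries are exact orders.

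The transitions in $r$ come from two competing ways for a signal to avoid the samples. It can sit in the largest hole, or it can spread over many short holes in arithmetic progression. In the Wiener norm, a smoothly weighted progression of bumps costs no more than one bump. Light tails make large holes rare, but no law prevents progressions of short ones.

Section 2 sets up the models. Sections 3 and 4 state the results on anti-aliasing and denoising. Section 5 discusses earlier work and examples, and Section 6 concludes. The proofs are in Section 7.

### 1.1 Notation

We write $\mathbf e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb T_m=\mathbb R/m\mathbb Z$. The distance from $y$ to $m\mathbb Z$ is $|y|_m$, and $|B|$ is the Lebesgue measure of $B$. For probability vectors, $\mathrm{KL}(v\|\pi)=\sum v_\ell\log(v_\ell/\pi_\ell)$. The constants $c,C$ may change from line to line. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constants independent of $m$ and $N$.

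## 2 Assumptions and Methodology

### 2.1 Signal Model

For $r>0$ and $f=\sum_{\ell\in\mathbb Z}c_\ell\mathbf e(\ell\,\cdot)$, put $\|f\|_{A^r}=\sum_\ell(1+|\ell|)^r|c_\ell|$. For a sample set $\tau\subset\mathbb T$, define
$$R_r(\tau)=\sup\{\|f\|_{L_2}:\ \|f\|_{A^r}\le1,\ f|_\tau=0\}.$$
Every decoder has worst-case error at least $R_r(\tau)$ on the unit ball, since it cannot distinguish $f$ from $-f$ when $f|_\tau=0$. Conversely, any element of the ball that fits the data has error at most $2R_r(\tau)$. Weighted $\ell_1$ minimization produces such an element.

### 2.2 Deviation Model

Let $X_1,\dots,X_m$ be i.i.d. copies of a real random variable $X$, whose law may depend on $m$. The sample points are
$$t_k=\frac{k+X_k}{m}\bmod 1,\qquad \tau=(t_1,\dots,t_m).$$
Up to a rotation, this is the model of [1] with $\Delta_k=X_k/m$.

Let $X'$ be an independent copy of $X$. For $h\ge1$, define
$$T(u)=\mathbb P(|X-X'|_m\ge u),\qquad L(h)=1+\log\frac1{T(h-1)},\qquad K(h)=\frac{\log m}{hL(h)}.$$
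The function $L$ is nondecreasing and left-continuous, may take the value $\infty$, and has $L(1)=1$. For $m\ge3$ we may therefore define
$$H=\max\{h\ge1:\ hL(h)\le\log m\}\in[1,\log m].$$
Roughly, $H$ is the length of the largest hole in grid steps, and $K(h)$ counts the holes of length about $h$ that occur in arithmetic progression.

One upper bound will need the following *covering condition*, for some $\kappa>0$:
$$\mathbb P(X\bmod1\in B)\ge\kappa|B|\quad\text{for all Borel }B\subset[0,1).\tag{1}$$

### 2.3 Least Squares

For odd $N$, let
$$\sigma_N(\tau)=\min\Big\{\Big(\frac1m\sum_k|P(t_k)|^2\Big)^{1/2}:\ \|P\|_{L_2}=1,\ \deg P\le\frac{N-1}2\Big\},$$
where $P$ is a trigonometric polynomial. The Dirichlet interpolation matrix $\mathcal S$ of [1] satisfies $\min_{\|v\|_2=1}\|\mathcal Sv\|_2=\sigma_N\sqrt{m/N}$.

Let $f_N$ be the vector of values of $f$ on the $N$-point grid. Theorem 1 of [1] gives $\|f|_\tau-\mathcal Sf_N\|_2\le2\sqrt m\sum_{|\ell|>(N-1)/2}|c_\ell|$. Hence the least squares estimate $f^\sharp$ from the data $f|_\tau+d$ obeys
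$$\|f_N-f^\sharp\|_2\le\frac1{\sigma_N}\Big(\sqrt{\frac Nm}\,\|d\|_2+2\sqrt N\sum_{|\ell|>(N-1)/2}|c_\ell|\Big).\tag{2}$$
No decoder has a smaller worst-case noise factor. Indeed, if $P$ attains the minimum, the signals $\pm P$ with noise $\mp P|_\tau$ give the same data.

## 3 Limits of Anti-aliasing via Nonuniform Sampling

Define
$$V=\sup_{1\le h\le H}K(h)h^{2r+1},\qquad V^+=\sup_{1\le h\le H}K(h)h^{2r+1}\log(eK(h)).$$

**Theorem 1.** Let $r>0$ and $m\ge m_0(r)$. Each of the following holds with probability at least $1-m^{-1/2}$.

(a) For every deviation law,
$$R_r(\tau)\ge c_r\,m^{-r-1/2}\sqrt V.$$

(b) For every deviation law satisfying (1),
$$R_r(\tau)\le C_{r,\kappa}\,m^{-r-1/2}\sqrt{V^+}.$$

The constants depend on the law only through $\kappa$. Since $1\le K(h)\le\log m$ on $[1,H]$, we have
$$\max(\log m,\,H^{2r+1})\le V\le V^+\le V\log(e\log m).$$
Thus no deviation law, even one tuned to $m$, achieves error $o(m^{-r-1/2}\sqrt{\log m})$. For stretched exponential tails, the theorem gives a phase transition.

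**Corollary 1.** Fix a law satisfying (1). Suppose that, for some $p>0$, $L(h)\asymp h^p$ uniformly for $1\le h\le\log m$. For large $m$, with probability at least $1-2m^{-1/2}$,
$$R_r(\tau)\asymp m^{-r-1/2}(\log m)^{\frac{2r+1}{2p+2}}\qquad\text{if }r>p/2,$$
and
$$\sqrt{\log m}\ \lesssim\ m^{r+1/2}R_r(\tau)\ \lesssim\ \sqrt{\log m\,\log\log m}\qquad\text{if }r\le p/2.$$

A law with tail exponent $p$ is therefore optimal among all deviation laws, up to $\sqrt{\log\log m}$, exactly when $r\le p/2$. Beyond that smoothness it loses a power of $\log m$ against one-cell jitter.

## 4 Limits of Denoising via Nonuniform Oversampling

The next result needs no covering condition.

**Theorem 2.** There are absolute constants $c,C,m_0$ with the following property. For every deviation law and $m\ge m_0$, with probability at least $1-m^{-1/2}$, both statements below hold for all odd $N$.

(a) If $m\ge512\pi NH$, then $\sigma_N(\tau)\ge1/23$.

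(b) $\sigma_N(\tau)\le C\exp(-cNH/m)$.

By (2), the denoising bound of [1] holds, with other constants, as soon as $m\gtrsim NH$. Their factor $\log N$ can thus be replaced by $H$, and by nothing of smaller order. If $m\le NH/A$, the worst-case noise factor of every decoder exceeds $\sqrt{N/m}$ by a factor of at least $e^{cA}/C$.

## 5 Discussion

### 5.1 Related Work

Jahn, Ullrich and Voigtlaender [2] obtained the rate $m^{-r-1/2}$ on weighted Wiener classes, up to logarithms, from i.i.d. uniform points. In one variable, the bound of [3] reads $(\log^3m/m)^{r+1/2}$. See [4, 5] for later work. These papers concern i.i.d. or freely chosen points. To our knowledge, the dependence on the deviation law and the transition in Corollary 1 are new.

Lemma 3 below is a one-sided version of the entropic descent method of Burstein, Iosevich and Krause [6, 7], and we claim no novelty for it. We include a proof because we need it for general pairs of random measures. Deriving covering numbers from mistake bounds goes back at least to Zhang [8], and level sets were used for Fourier sampling in [9].

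The new step in the upper bound is a decomposition by hole length. Half of the samples cancel the low frequencies by local interpolation. The independent other half then supplies a probability estimate that improves as holes become rarer.

Combs appear as obstructions to Fourier sampling in Bandeira, Lewis and Mixon [10]. Krieg and Sonnleitner [11] describe recovery in Sobolev spaces through the holes of the sample set. Theorem 2(a) uses a gap argument in the manner of Gröchenig [12]. For i.i.d. uniform points, the order $N\log N$ is known [13]. Hole probabilities of perturbed lattices are studied in [14, 15], and the expected risk of trigonometric least squares under jitter in [16].

### 5.2 Deviation Model

We now verify the table. Wrap-around has no effect on the fixed laws below, because
$$\mathbb P(u\le|X-X'|\le m/2)\le T(u)\le\mathbb P(|X-X'|\ge u).$$
All five examples satisfy (1).

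1. **Uniform on $[0,1]$.** Here $H<2$, so $V\asymp\log m$.
2. **Normal.** Here $L(h)\asymp h^2$, so Corollary 1 applies with $p=2$.
3. **Laplace and exponential.** Here $L(h)\asymp h$, so $p=1$.
4. **Cauchy.** Here $L(h)\asymp\log(eh)$ and $H\asymp\log m/\log\log m$. Also $K(h)\lesssim(H/h)\log(eH/h)$, so $V\asymp V^+\asymp H^{2r+1}$.
5. **Uniform on $[0,m]$.** The points are i.i.d. uniform. Here $L(h)\asymp1$ on $[1,\log m]$ and $H\asymp\log m$, so again $V\asymp V^+\asymp H^{2r+1}$.

In [1], $\theta=\frac{2N}m\max_{0<|j|\le(N-1)/m}|\mathbb E\,\mathbf e(jX)|$. Replace $X$ by $\lfloor X\rfloor+U$, with $U$ independent and uniform on $[0,1]$. This makes $\theta=0$ for every $N$ and moves $X$ by at most one. The orders in all five examples therefore occur among laws with $\theta=0$.

### 5.3 Signal Model

Condition (1) cannot simply be dropped. Suppose $X\bmod1$ avoids a fixed arc, and let $\Phi$ be a smooth periodic bump supported there. Then $\Phi(mx)$ vanishes on $\tau$, so $R_r(\tau)\gtrsim m^{-r}$.

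For $X=0$ this order is exact. If $f$ vanishes on the grid, each $c_\ell$ with $|\ell|<m/2$ is minus the sum of its aliases. Hence $\|f\|_{L_2}\le2(m/2)^{-r}\|f\|_{A^r}$.

## 6 Conclusions

The tail of the deviation law determines the necessary oversampling up to constants. Under (1), it also determines the optimal noiseless error on weighted Wiener classes within a factor $\sqrt{\log\log m}$. We have not closed this gap in the entries marked †. It comes from the relative entropy term in Lemma 3. Our lower bounds concern i.i.d. deviations and leave room for correlated ones.

## 7 Proofs

We work in grid units, with $y_k=k+X_k\in\mathbb T_m$, and assume throughout that $m$ is large. Let $n(B)$ count the samples in $B$, and let $n_\epsilon(B)$ count those whose index has parity $\epsilon\in\{0,1\}$.

For disjoint sets $B_j$,
$$\mathbb P(n(B_j)=0\text{ for all }j)\le\prod_j\mathbb P(n(B_j)=0),\tag{3}$$
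and the same holds for $n_\epsilon$. To see this, apply $1-\sum_jx_j\le\prod_j(1-x_j)$ to each sample.

For $1\le h\le m/64$, split $\mathbb T_m$ into $\lfloor m/(64h)\rfloor$ equal arcs, called *$h$-cells*. Their length lies in $[64h,128h)$.

### 7.1 Counting Samples

**Lemma 1.** Let $1\le h\le m/64$, and let $\lambda$ be finite with $1\le\lambda\le L(h)$.

(a) If $W$ is an arc with $|W|\ge64h$, then $\mathbb P(n_\epsilon(W)<h)\le e^{-4\lambda h}$.

(b) If $W$ is an arc with $|W|\le h$, then $\mathbb P(n(W)>14h)\le e^{-4\lambda h}$.

For $h>H$, both probabilities are at most $m^{-4}$.

*Proof.* By Fubini's theorem, some $x_0$ satisfies $\mathbb P(|X-x_0|_m\ge h-1)\le T(h-1)\le e^{1-\lambda}$. Put $p_k=\mathbb P(y_k\in W)$.

(a) Every arc of length $62h$ contains at least $25h$ indices of each parity. So the $p_k$ of parity $\epsilon$ sum to at least $25h$, and
$$\mathbb Ee^{-\lambda n_\epsilon(W)}\le e^{-25(1-1/e)h}\le e^{-15h}.$$
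If $\lambda>3$, use instead the indices for which $k+x_0$ lies in the central arc of $W$ of length $62h$. Each contributes a factor of at most $e^{1-\lambda}+e^{-\lambda}\le e^{-\lambda/2}$. In both cases $\mathbb Ee^{-\lambda n_\epsilon(W)}\le e^{-5\lambda h}$, and Markov's inequality gives (a).

(b) At most $4h$ indices have $k+x_0$ within distance $h$ of $W$. The remaining $p_k$ sum to at most $(h+1)e^{1-\lambda}$. The number $n'$ of remaining samples in $W$ therefore satisfies $\mathbb Ee^{\lambda n'}\le e^{6h}$, and $\mathbb P(n'>10h)\le e^{-4\lambda h}$.

For $h>H$, take $\lambda=\max(1,h^{-1}\log m)$. ∎

**Lemma 2.** For each $h\in[1,H]$ there are an integer $J\ge K(h)/4$ and numbers $w\ge h/32$ and $D\ge2w$, with $JD\le m/2$, such that the following holds. With probability at least $1-m^{-2/3}$, some translate of
$$B=\bigcup_{j=0}^{J-1}(jD,\,jD+w)$$
contains no sample.

*Proof.* It suffices to arrange that $JD\le C\log^2m$ and that one fixed translate is empty with probability at least $m^{-1/4}$. That translate then has at least $cm/\log^2m$ disjoint integer shifts, each equally likely to be empty. By (3), the number $Z$ of empty shifts satisfies $\operatorname{Var}Z\le\mathbb EZ$. Hence $\mathbb P(Z=0)\le1/\mathbb EZ\le m^{-2/3}$.

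Suppose first that $h<16$. Take $J=\lfloor\frac14\log_2m\rfloor$, $w=\frac12$ and $D=1$. One of the intervals $(0,\frac12)$ and $(\frac12,1)$ contains $X\bmod1$ with probability at most $\frac12$. For the corresponding translate of $B$, the hitting probabilities satisfy $p_k\le\frac12$ and $\sum p_k\le J/2$. Thus
$$\prod_k(1-p_k)\ge4^{-\sum p_k}\ge m^{-1/4}.$$

Now suppose $h\ge16$. Take $J=\lfloor K(h)\rfloor$, $w=h/16$ and $D_0=\lceil12Jw\rceil$. We choose an integer $D\in[D_0,2D_0)$ so that a sample leaving one arc of $B$ does not always land in another. Any such $D$ has $JD\le C\log^2m$.

Fix $z$ with $|z|_m\ge h-1$. If $z\in B-B$, then $|z-jD|_m<w$ for some $0<|j|<J$. Each $j$ allows at most $2w+1\le3w$ values of $D$. So at most half of the choices of $D$ put $z$ in $B-B$. Averaging over $z=X-X'$ gives a $D$ with
$$\mathbb P(X-X'\notin B-B)\ge T/2,\qquad T=T(h-1)=e^{1-L(h)}.$$

Let $p_k=\mathbb P(y_k\in B)$. If both $k+X$ and $k+X'$ lie in $B$, then $X-X'\in B-B$. Hence $p_k^2\le1-T/2$, and so $p_k\le1-T/4$. By convexity,
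$$-\log(1-p_k)\le p_k\frac{\log(4/T)}{1-T/4}\le2p_kL(h).$$
Since $\sum p_k\le J(w+1)\le2Jw$, the set $B$ is empty with probability at least $e^{-4JwL(h)}\ge m^{-1/4}$. ∎

### 7.2 Proof of Theorem 1(a)

Choose $h\in[1,H]$ with $K(h)h^{2r+1}\ge V/2$ and apply Lemma 2. After a rotation, the arcs of length $w$ centered at $jD$ are empty for all $|j|\le J'=\lfloor(J-1)/2\rfloor$.

Fix a nonzero $\phi\in C_c^\infty(-\frac12,\frac12)$, and fix $\psi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. With $\alpha=(J'+\frac12)D/m\le\frac14$, define
$$f(x)=\psi(x/\alpha)\sum_{j\in\mathbb Z}\phi\Big(\frac{mx-jD}w\Big),\qquad|x|\le\tfrac12.$$
Since $D\ge2w$, this function is supported in the empty arcs. The window equals one on the bumps with $|j|\le J'/2$, and there are at least $J/4$ of these. So $\|f\|_{L_2}^2\ge cJw/m$.

For real $\xi$, the function $\psi(x/\alpha)\mathbf e(\xi x)$ has Fourier coefficients $\alpha\hat\psi(\alpha(\ell-\xi))$. Its $A^r$ norm is therefore at most $C(|\xi|+1/\alpha)^r$. Expand the sum over $j$ by Poisson summation and use $1/\alpha\le2m/D$. This gives
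$$\|f\|_{A^r}\le C\,\frac wD\sum_{n\in\mathbb Z}\Big|\hat\phi\Big(\frac{nw}D\Big)\Big|\Big(\frac{(|n|+2)m}D\Big)^r\le C\Big(\frac mw\Big)^r.$$
Consequently $R_r(\tau)^2\ge cJ(w/m)^{2r+1}\ge cm^{-2r-1}V$. ∎

### 7.3 Proof of Theorem 1(b)

We begin with the descent lemma, following the method of [6, 7].

**Lemma 3.** Let $n\ge2$ be an integer and $S$ a set of at most $n$ points. Let $(\phi_\ell)_{\ell\in\Lambda}$ be a finite family of functions on $S$ with $|\phi_\ell|\le1$, and let $\pi$ be a positive probability vector on $\Lambda$. Suppose that the random measures $\mu_1,\mu_2$ on $S$ satisfy $\mu_1(S)\le n$ and
$$\mathbb E\,e^{\mu_1(B)-\mu_2(B)}\le1\quad\text{for every set }B.\tag{4}$$
Then, with probability at least $1-n^{-4}$, every $q=\sum a_\ell\phi_\ell$ with $\sum|a_\ell|=1$ satisfies
$$\int|q|^2d\mu_1\le48\int|q|^2d\mu_2+C\big(1+\mathrm{KL}(|a|\,\|\,\pi)\big)\log n,$$
where $C$ is absolute.

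*Proof.* Let $U=\{\pm1,\pm i\}$ and $j_0=\lceil\log_2n\rceil$. A *word* $\omega$ is a finite sequence of letters $(y,\zeta',j)\in S\times U\times\{1,\dots,j_0\}$. It defines a probability vector on $\Lambda\times U$ and a function on $S$ by
$$v^\omega_{\ell\zeta}\propto\pi_\ell\exp\Big(\sum_{(y,\zeta',j)\in\omega}2^{-j}\operatorname{Re}(\zeta'\zeta\phi_\ell(y))\Big),\qquad g_\omega=\sum_{\ell,\zeta}v^\omega_{\ell\zeta}\,\zeta\phi_\ell.$$
Put $B(\omega,j)=\{|g_\omega|\ge4\cdot2^{-j}\}$. There are at most $4n^2$ letters. By (4), Markov's inequality and a union bound, with probability at least $1-n^{-4}$,
$$\mu_1(B(\omega,j))\le\mu_2(B(\omega,j))+6(|\omega|+1)\log n\quad\text{for all }\omega\text{ and }j\le j_0.\tag{5}$$

Fix $a$ and put $g=q/\sqrt2$. The convex hull of $U$ contains the disc of radius $1/\sqrt2$. So we can write $g=\sum v^*_{\ell\zeta}\zeta\phi_\ell$ with $v^*\ge0$ and $\sum_\zeta v^*_{\ell\zeta}=|a_\ell|$. Then
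$$E:=\mathrm{KL}(v^*\|v^\emptyset)\le\mathrm{KL}(|a|\,\|\,\pi)+\log4.$$

Starting from the empty word, run stages $j=1,\dots,j_0$. In stage $j$, as long as $|g(y)-g_\omega(y)|>2\cdot2^{-j}$ for some $y$, choose $\zeta'\in U$ with $\operatorname{Re}(\zeta'(g-g_\omega)(y))\ge2^{-j}$ and append the letter $(y,\zeta',j)$. By Hoeffding's lemma, this changes $\mathrm{KL}(v^*\|v^\omega)$ by at most
$$-2^{-j}\operatorname{Re}(\zeta'(g-g_\omega)(y))+\tfrac124^{-j}\le-\tfrac124^{-j}.$$
Every stage therefore ends, and the numbers $M_j$ of appended letters satisfy $\sum4^{-j}M_j\le2E$.

Let $\omega_j$ be the word at the end of stage $j$, and put $B_j=B(\omega_j,j)$. Then $\sum4^{-j}|\omega_j|\le\frac83E$, and
$$\{|g|\ge6\cdot2^{-j}\}\subset B_j\subset\{|g|\ge2\cdot2^{-j}\}.$$
Since $|g|\le1$, these inclusions give, pointwise,
$$|g|^2\le\frac{36}{n^2}+144\sum_j4^{-j}1_{B_j},\qquad\sum_j4^{-j}1_{B_j}\le\frac{|g|^2}3.$$
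Integrate the first inequality against $\mu_1$, apply (5), and then use the second. ∎

Next we set up the local interpolation. Let $\nu=\lfloor r\rfloor+1$, and let $h$ be a power of two with $1\le h\le\sqrt m$. Number the $h$-cells $W_j$ cyclically. Let $\Omega_\epsilon(h)$ be the union of those $W_j$ for which each of
$$W_j,\ W_{j+2},\ \dots,\ W_{j+2\nu-2}$$
contains a sample of parity $\epsilon$.

Given $f$ with $\|f\|_{A^r}\le1$ and $f|_\tau=0$, put
$$F(y)=m^rf(y/m),\qquad G=\int_{\mathbb T_m}|F|^2dy=m^{2r+1}\|f\|_{L_2}^2.$$
We must show that $G\le CV^+$. With $s_\ell=(1+|\ell|)h/m$, define
$$b_h=\sum_\ell(1+|\ell|)^r|c_\ell|\;s_\ell^{-r}\min(1,s_\ell)^\nu\log(e+s_\ell).$$
Since $0<r<\nu$, summing over powers of two gives
$$\sum_hb_h\le C_r.\tag{6}$$

**Lemma 4.** Let $\mu_1,\mu_2$ be measures on $\mathbb T_m$ of mass at most $m^{3/2}$. Suppose they depend only on the samples of parity $1-\epsilon$ and satisfy (4) for Borel sets. With probability at least $1-m^{-4}$, every $f$ as above satisfies
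$$\int_{\Omega_\epsilon(h)}|F|^2d\mu_1\le192\int|F|^2d\mu_2+C_r\,b_h\,h^{2r}(\log m)\log\Big(e+\frac G{h^{2r+1}}\Big)+C_rm^{-1/2}.$$

*Proof.* Condition on the samples of parity $\epsilon$. This does not affect (4).

For each cell $W_j\subset\Omega_\epsilon(h)$, select one sample of parity $\epsilon$ in each of its $\nu$ associated cells. After lifting to $\mathbb R$, these nodes are at least $64h$ apart and lie within $256\nu h$ of every point of $W_j$. On $W_j$, let $I$ be interpolation at these nodes by polynomials of degree less than $\nu$. The Lagrange basis polynomials and their derivatives are bounded on $W_j$ by a constant depending only on $r$.

Put $E_\ell(y)=\mathbf e(\ell y/m)$. Comparison with a Taylor polynomial gives $|E_\ell-IE_\ell|\le C_0\min(1,s_\ell)^\nu$ on $\Omega_\epsilon(h)$, where $C_0=C_0(r)$. Define
$$\phi_\ell=\frac{E_\ell-IE_\ell}{C_0\min(1,s_\ell)^\nu},\qquad a_\ell=c_\ell\min(1,s_\ell)^\nu.$$
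The functions $\phi_\ell$ do not depend on $f$. Since $f$ vanishes at the nodes, $F=C_0m^r\sum a_\ell\phi_\ell$ on $\Omega_\epsilon(h)$.

We now discretize. Let $M=m^{1+1/r}$ and $\Lambda=\{|\ell|\le M\}$. The frequencies outside $\Lambda$ contribute $O(1/m)$ to $F$. On each cell, the remaining sum is Lipschitz with constant $Cm^rM$. Divide the cells into pieces of length at most $m^{-r-1}/M$, and replace each $\phi_\ell$ on a piece by its midpoint value. Then
$$F=C_0m^r\sum_{\ell\in\Lambda}a_\ell\phi_\ell+O(1/m)\quad\text{on }\Omega_\epsilon(h).\tag{7}$$
Apply Lemma 3 to the set of pieces, with $m^{3/2}\le n\le m^{C_r}$ and $\pi_\ell\propto(1+s_\ell)^{-2}$. The normalizing sum for $\pi$ is at most $2m/h$.

It remains to bound the entropy term. Let $A=\sum_\Lambda|a_\ell|$, which we may assume positive, and put $\beta=(m/h)^rA$. The definition of $b_h$ gives $\beta\le b_h$ and
$$\sum_\Lambda|a_\ell|\log(1+s_\ell)\le(h/m)^rb_h.$$
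By Jensen's inequality and $\sum|a_\ell|^2\le\|f\|_{L_2}^2$,
$$\mathrm{KL}\big(|a|/A\,\big\|\,\pi\big)\le\log\frac{2m\|f\|_{L_2}^2}{hA^2}+\frac{2b_h}\beta=\log\frac{2G}{h^{2r+1}\beta^2}+\frac{2b_h}\beta.$$
Using $\beta^2\log(1/\beta^2)\le\beta\le b_h\le C_r$, we obtain
$$m^{2r}A^2\big(1+\mathrm{KL}(|a|/A\,\|\,\pi)\big)\le C\,b_h\,h^{2r}\log(e+G/h^{2r+1}).$$
Finally, use (7) on both sides of the inequality in Lemma 3. This turns the factor $48$ into $192$ and adds $O(m^{-1/2})$. ∎

*Proof of Theorem 1(b).* Let $h_0$ be a power of two, depending only on $r$, to be fixed below. Let $h_1$ be the least power of two with $h_1\ge\max(h_0,2H)$. By Lemma 1, with probability at least $1-m^{-3}$, we have $\Omega_0(h_1)=\Omega_1(h_1)=\mathbb T_m$.

On this event, the circle is covered by $\Omega_0(h_0)\cap\Omega_1(h_0)$ together with the sets
$$Y_{\epsilon,h}=\Omega_\epsilon(h)\setminus\Omega_{1-\epsilon}(h'),\qquad h'=\max(h/2,h_0),$$
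where $\epsilon\in\{0,1\}$ and $h$ runs over the powers of two in $[h_0,h_1]$. To see this, given a point $y$, take the least $h\ge h_0$ with $y\in\Omega_0(h)\cup\Omega_1(h)$.

*The finest scale.* Take $\mu_2=n_{1-\epsilon}$ and $\mu_1=\frac12\mathbb E\mu_2$. Then (4) holds, since $\mathbb Ee^{-\mu_2(B)}\le e^{-(1-1/e)\mathbb E\mu_2(B)}$. Also $\int|F|^2d\mu_2=0$. By (1), $\mathbb En_0(B)+\mathbb En_1(B)\ge\kappa|B|$. Adding the conclusions of Lemma 4 for the two parities gives
$$\int_{\Omega_0(h_0)\cap\Omega_1(h_0)}|F|^2dy\le C\kappa^{-1}h_0^{2r}(\log m)\log(e+G).\tag{8}$$

*The other sets.* Fix $\epsilon$ and $h$. Put $u=\min(h',H)$ and $\lambda=L(u)$, so that $\lambda\le\min(L(h'),\log m)$. For an $h'$-cell $W=W_j$, let
$$W^*=W_j\cup W_{j-2}\cup\dots\cup W_{j-2\nu+2},$$
and let $\chi_W$ be the indicator of the event $n_{1-\epsilon}(W)=0$. Define
$$\mu_1(B)=\frac\lambda{128\nu}\sum_W\chi_W\,|B\cap W^*|,\qquad\mu_2(B)=\lambda e^{-3\lambda h'}|B|.$$
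Outside $\Omega_{1-\epsilon}(h')$, the density of $\mu_1$ is at least $\lambda/(128\nu)$.

To check (4), put $x_W=\lambda|B\cap W^*|/(128\nu)$. Then $x_W\le\lambda h'$ and $\sum x_W\le\lambda|B|$. Expand the product below, and use (3), Lemma 1(a) and $e^x-1\le xe^x$:
$$\mathbb Ee^{\mu_1(B)}=\mathbb E\prod_W\big(1+(e^{x_W}-1)\chi_W\big)\le\prod_W\big(1+(e^{x_W}-1)e^{-4\lambda h'}\big)\le e^{\mu_2(B)}.$$
Lemma 4 therefore applies. After division by $\lambda/(128\nu)$, it yields
$$\int_{Y_{\epsilon,h}}|F|^2dy\le C_1e^{-3h'}G+C\,b_h\frac{h^{2r}\log m}{L(u)}\log\Big(e+\frac G{h^{2r+1}}\Big)+Cm^{-1/2},\tag{9}$$
where $C_1=192\cdot128\nu$.

*Summation.* Fix $h_0$ so large that $4C_1\sum_{j\ge0}e^{-3\cdot2^jh_0}\le\frac12$. The first terms on the right of (9) then sum to at most $G/2$. We have used Lemma 4 only $O(\log\log m)$ times, so all the required events hold together with probability at least $1-m^{-1/2}$.

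In (9) we have $u\le h\le4h_0u$, and $u^{2r}\log m/L(u)=K(u)u^{2r+1}$. The bound (8) has the same form with $u=1$. Summing with (6) and absorbing $G/2$, we obtain
$$G\le C_{r,\kappa}\sup_{1\le u\le H}K(u)u^{2r+1}\log\Big(e+\frac G{u^{2r+1}}\Big).$$
Hence, for some $u\in[1,H]$, the number $z=G/u^{2r+1}$ satisfies $z\le CK(u)\log(e+z)$. Since $K(u)\ge1$, this implies $z\le CK(u)\log(eK(u))$. Thus $G\le CV^+$. ∎

*Proof of Corollary 1.* We have $H\asymp(\log m)^{1/(p+1)}$ and $K(h)\asymp(H/h)^{p+1}$. Therefore
$$K(h)h^{2r+1}\asymp H^{2r+1}(h/H)^{2r-p}\asymp h^{2r-p}\log m.$$
If $2r>p$, the positive power of $h/H$ absorbs the factor $\log(eK(h))$, and $V\asymp V^+\asymp H^{2r+1}$. If $2r\le p$, then $V\asymp\log m$ and $V^+\lesssim\log m\log\log m$. Apply Theorem 1. ∎

### 7.4 Proof of Theorem 2

Apply Lemma 1 with $h=2H$, a union bound, and Lemma 2 with $h=H$. With probability at least $1-m^{-1/2}$, three things hold:

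- Every $2H$-cell contains at least $2H$ samples.
- Every arc of length at most $2H$ contains at most $CH$ samples.
- Some open arc of length $H/32$ contains no sample.

(a) Let $\deg P\le(N-1)/2$ and put $Q(y)=P(y/m)$. For $y$ and $y_k$ in the same $2H$-cell $W$,
$$|Q(y)|^2\le2|Q(y_k)|^2+2|W|\int_W|Q'|^2.$$
Integrate in $y$, average over the samples in $W$, and sum over the cells. Since $|W|\le256H$, Bernstein's inequality gives
$$\int_{\mathbb T_m}|Q|^2\le256\sum_k|Q(y_k)|^2+2\Big(\frac{256\pi NH}m\Big)^2\int_{\mathbb T_m}|Q|^2.$$
If $m\ge512\pi NH$, the last term can be absorbed. Hence $\sigma_N^2\ge1/512$.

(b) Rotate so that $(-\rho,\rho)$ contains no sample, where $\rho=H/64$. Let $n$ be the least odd integer with $n\ge2m/\rho$, so that $n\le256m/H$. Put $j=\lfloor N/n\rfloor$.

If $j=0$, then $NH/m<256$. The claim then follows from $\sigma_N\le1$, which is seen by taking $P=1$.

If $j\ge1$, let
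$$P(x)=\Big(\frac{\sin\pi nx}{n\sin\pi x}\Big)^j.$$
Its degree is at most $(N-1)/2$. Since $P(0)=1$, Cauchy–Schwarz gives $\|P\|_{L_2}^2\ge1/N$. For $\rho\le|y|\le m/2$, we have $|P(y/m)|\le(\rho/(4|y|))^j$. Each set $\{l\rho\le|y|<(l+1)\rho\}$ contains at most $CH$ samples, so
$$\sum_k|P(t_k)|^2\le CH\,16^{-j}\sum_{l\ge1}l^{-2}\le CH\,16^{-j}.$$
Therefore $\sigma_N^2\le C(NH/m)16^{-j}$. Since $j\ge NH/(256m)-1$, this proves (b). ∎
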